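# Exactness thresholds for the cutting plane relaxation of the random edge-weighted clique problem

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We look for a lightest clique on $k$ nodes in the complete graph of order $n$, the edge weights being independent and uniform on $[0,1]$. We study the relaxation by the clique, cut and hypermetric inequalities of A.Faye and Q.Trinh, with supports of any size. As $n\to\infty$, the probability that it is exact tends to 1 if $k\le4$ or $n-k\ll\sqrt{n/\log n}$, and stays away from 0 and 1 if $k=5$. It tends to 0 if $k\ge6$ and $n-k\gg\sqrt{n/\log n}$, even when all the Boros-Hammer inequalities are added.

**Key words:** Boolean quadric polytope, hypermetric inequality, cutting plane algorithm, random weights, threshold.

## 1. Introduction and notations.

Let $N=\{1,\dots,n\}$ and $2\le k\le n-2$. The polytope $QP_{n,k}$ is the convex hull of the binary points $(x,y)$ with $y_{ij}=x_ix_j$ and $\sum x_i=k$. A.Faye and Q.Trinh [10] show that its affine hull is given by

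$$\sum_i x_i=k,\qquad \sum_{j\ne i}y_{ij}=(k-1)x_i\quad(i\in N).\tag{1.1}$$

They give four families of facets and use them to minimize $\sum c_{ij}y_{ij}$ for random weights $c_{ij}$. Their table 1 has a curious shape. Every instance with $k=5$ is solved without branching, and for $n\ge50$ the rows that are entirely solved are those with $n-k=10$. We ask for which $k$ these inequalities suffice on a large random instance. The polytopes $QP_{n,k}$ and $QP_{n,n-k}$ are isomorphic, but the answer turns out to be very different at the two ends.

We consider a weak and a strong relaxation. Here $y(T)$ is the sum of the $y_{ij}$ over the pairs in $T$.

- $L_{n,k}$ is defined by (1.1), the trivial inequalities $\max(0,x_i+x_j-1)\le y_{ij}\le\min(x_i,x_j)$, and the cut inequalities
$$\sum_{j\in T}y_{vj}\le x_v+y(T)\qquad(v\notin T).\tag{1.2}$$
- $H_{n,k}$ is defined by (1.1) and the linearizations of all the inequalities of E.Boros and P.L.Hammer [3],
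$$(b^tx-t)(b^tx-t-1)\ge0\qquad(b\in\mathbb Z^n,\ t\in\mathbb Z).\tag{1.3}$$

The four families of [10] are all of type (1.3), and the relaxation they define lies between $H_{n,k}$ and $L_{n,k}$.

From now on the $c_{ij}$ are independent and uniform on $[0,1]$. Let $V$ be the minimum of $\sum c_{ij}y_{ij}$ on $QP_{n,k}$, and $V(R)$ its minimum on a relaxation $R$. We call $R$ *exact* if $V(R)=V$. The minimizer on a compact convex set is almost surely unique, so this means that the relaxation returns an integer point.

**Theorem.1.1.** *Let $k=k(n)$ and $n\to\infty$. Let $R$ be any closed convex set with $H_{n,k}\subseteq R\subseteq L_{n,k}$. The probability that $R$ is exact*

1. *tends to 1 if $k\le4$, or if $(n-k)/\sqrt{n/\log n}\to0$;*
2. *stays bounded away from 0 and 1 if $k=5$;*
3. *tends to 0 if $k\ge6$ and $(n-k)/\sqrt{n/\log n}\to\infty$.*

**Theorem.1.2.** *In probability, $V(H_{n,k})/V\to0$ if $6\le k=o(\sqrt n)$, and $V(H_{n,k})/V\to1$ if $k/\sqrt n\to\infty$.*

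The law of $V$ for fixed $k$ was found by A.Frieze et al. [13]. S.Poljak, Z.Tuza [21] and D.Avis, J.Umemoto [2] studied polyhedral relaxations of random max-cut instances, with inequalities of bounded support. U.Feige, R.Krauthgamer [11] and C.Jones et al. [18] obtained lower bounds for lift-and-project and sum-of-squares relaxations of random clique and dense subgraph problems. These bounds do not cover $H_{n,k}$, since low-degree sums of squares do not imply all the inequalities (1.3), see D.Grigoriev [15]. We know of no earlier exactness threshold for either of our relaxations.

We use the following notations.

- $w_{ij}=\sqrt{12}\,(c_{ij}-\frac12)$, which has mean 0 and variance 1. By (1.1) the objective may be replaced by $\sum w_{ij}y_{ij}$.
- $W$ is the symmetric matrix of the $w_{ij}$ with zero diagonal, and $w(T)$ is their sum over the pairs in $T$.
- Given a $k$-set $K$, the *field* of a node $i\in N$ is $\phi_i=\sum_{j\in K-i}w_{ij}$.
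- $J$ is the all-ones matrix, $1_T$ is the incidence vector of $T$, and $x(T)=\sum_{i\in T}x_i$.
- $C$ and $c$ are positive constants that may change from line to line, and "whp" means with probability tending to 1.

Section 2 lists the probabilistic tools, and section 3 constructs points of $H_{n,k}$. Sections 4, 5 and 6 treat the cases where $k/n$ tends to 0, to a limit in $(0,1)$, and to 1. By passing to subsequences, these cases give Theorem.1.1.

## 2. General results of probability theory.

**a) Norms and concentration.** Whp $\|W\|\le3\sqrt n$ [14]. For $p\ge n^{-1/2}$, the adjacency matrix $A$ of $G(n,p)$ satisfies $\|A-pJ\|\le C_0\sqrt{np}$ whp [19]. We also use the following bounds.

- We have $Ee^{uw_{ij}}\le e^{u^2/2}$. Hence a linear form in the $w_{ij}$, whose coefficient vector has norm $\sigma$, exceeds $u>0$ with probability at most $e^{-u^2/2\sigma^2}$.
- A binomial variable of mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.
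- A quadratic form in the $w_{ij}$ with matrix $B$ deviates from its mean by $u\|B\|_F$, $u\ge1$, with probability at most $2e^{-cu}$ (Hanson-Wright [22]).
- A function of $q$ independent variables, each able to change it by at most $d$, deviates from its mean by $u$ with probability at most $2e^{-2u^2/qd^2}$ (McDiarmid [4]).
- If $F_e\ge0$ are functions of independent variables and each variable enters at most six of them, then $E\prod F_e\le\prod\|F_e\|_6$ (Finner [12]).

**b) Monotonicity.** Non-increasing functions of independent variables are positively correlated (Harris [4]). If $S$ is the sum of independent log-concave variables and $F$ is a non-increasing function of them, then $E[F\mid S=u]$ is non-increasing in $u$ (Efron [9]). For symmetric variables and $F\ge0$, its value at $u\ge0$ is therefore at most $E[F\mid S\le0]\le2EF$. Applying this to one sum after another gives the following.

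**Consequence.2.1.** *Let $F\ge0$ be a non-increasing function of independent copies of $w_{12}$. Let $\psi_i$ be sums over disjoint sets of these variables, and let $X_i\subseteq[0,\infty)$. Then*
$$E\Big[F\prod_i1_{\psi_i\in X_i}\Big]\le EF\cdot\prod_i2P(\psi_i\in X_i).$$

**c) Large deviations.** Let $S_r$ be a sum of $r$ independent copies of $w_{12}$. For $0\le u=O(\sqrt{r\log r})$, its density and its upper tail at $u$ are uniformly equivalent to those of the normal law $\mathcal N(0,r)$ [17]. In section 5 we use Sanov's theorem and the contraction principle [6]. We also use the bound $h(u)\le2\log2\,\sqrt{u(1-u)}$ for the binary entropy in natural logarithms [20].

## 3. Two families of points of $H_{n,k}$.

Let $(x,y)$ satisfy (1.1). Let $Y$ be the symmetric matrix with diagonal $x$ and other entries $y_{ij}$, and let $\Sigma=Y-xx^t$. Then $\Sigma1_N=0$. With $\mu=b^tx$, inequality (1.3) reads

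$$b^t\Sigma b+(\mu-t)(\mu-t-1)\ge0.\tag{3.1}$$

It is unchanged under $(b,t)\to(b+1_N,t+k)$ and under $(b,t)\to(-b,-t-1)$. If $\Sigma\succeq0$, a violation requires $b^t\Sigma b<\frac14$ and $t<\mu<t+1$.

### 3.1. Points spread over a weighted graph.

**Proposition.3.1.** *Let $D=n/(2k)$ and $M\ge1$. Let $\Omega=(\omega_{ij})$ be symmetric, with zero diagonal, entries in $[0,M]$ and row sums at least $n/2$. Suppose that:*

*[C3.1] $\|\Omega-J\|\le\sigma$ and $128\,\sigma\sqrt M\le D$.*

*[C3.2] $1_T^t\Omega1_T\ge|T|^2/4$ for all disjoint sets $S,T$ such that $|T|\ge D/(8M)$, $|S|\le256\sigma^2|T|/D^2$, and each $j\in T$ has $\omega_{ij}>0$ for some $i\in S$.*

*Then the solution of (1.1) with $y_{ij}=\gamma\omega_{ij}$, where $\gamma=\binom k2/\sum_{i<j}\omega_{ij}$, belongs to $H_{n,k}$.*

**Proof.** We have $x_i\ge\gamma D$ and $\Omega\succeq-\sigma I$, hence $Y\succeq\frac12\mathrm{diag}(x)$. Shift $b$ so that $|\mu|\le k/2$, and put $b'=b-(\mu/k)1_N$. As $b$ is integer,
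$$b^t\Sigma b=b'^tYb'\ge\tfrac12\Big(\sum x_ib_i^2-\mu^2/k\Big)\ge|\mu|/4.$$
So a violation has $t\in\{-1,0\}$, and by symmetry we may take $t=0$.

Write $b=1_T+s$, where $T=\{i:b_i=1\}$. The left side of (3.1), divided by $\gamma$, is
$$Q=\sum_i\frac{x_i}\gamma(b_i^2-b_i)+b^t\Omega b\ \ge\ \frac D2\|s\|^2+b^t\Omega b\ \ge\ \frac D4\|s\|^2+\Big(\sum b_i\Big)^2-\sigma|T|.$$
If $\|s\|^2\ge|T|/2$, then $Q\ge0$. Otherwise $\sum b_i\ge|T|/2$, and $Q\ge0$ as soon as $|T|\ge4\sigma$.

There remains the case $|T|<4\sigma\le D/32$. With $u=\Omega1_T$ we have
$$Q\ge\sum_{i\notin T}\Big(\frac D4s_i^2-2|s_i|u_i\Big)+1_T^t\Omega1_T.$$
Since $s_i$ is integer, a term can be negative only if $i$ lies in $S=\{i\notin T:u_i>D/8\}$, and it is then at least $-4u_i^2/D$. Suppose that $S\ne\emptyset$. Let $T'$ be the set of $j\in T$ with $\omega_{ij}>0$ for some $i\in S$.

For $i\in S$ we have $|T'|\le u_i/2$, so $u_i\le2((\Omega-J)1_{T'})_i$. Thus $\sum_Su_i^2\le4\sigma^2|T'|$. It follows that $S,T'$ meet the requirements of [C3.2], and
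$$Q\ge|T'|\Big(\frac{|T'|}4-\frac{16\sigma^2}D\Big)\ge|T'|\Big(\frac D{32M}-\frac{16\sigma^2}D\Big)\ge0.\qquad\square$$

### 3.2. Points with prescribed linear part.

For $p\in[0,1]^r$ put $v_i=p_i(1-p_i)$ and $G(p)=(\sum v_i)^{1/2}\sum\sqrt{v_i}$.

**Proposition.3.2.** *Let $\eta>0$ and let $r$ be large in terms of $\eta$. Fix $p\in[\eta,1-\eta]^r$ with integer sum $s$. With probability at least $1-\exp(-r^{3/2})$ there is a point $(p,y)\in H_{r,s}$ such that*
$$\sum_{i<j}w_{ij}y_{ij}\le\sum_{i<j}w_{ij}p_ip_j-0.6\,G(p).$$

**Proof.** Let $\Pi=I-J/r$ and $\delta=\eta/1000$. Call a symmetric matrix $\Sigma$ *admissible* if it has diagonal $v$ and zero row sums, if $\Sigma\succeq\delta\Pi$, and if $|\Sigma_{ij}|\le r^{-1/3}$ for $i\ne j$.

*An admissible matrix gives a point of $H_{r,s}$.* Put $y_{ij}=p_ip_j+\Sigma_{ij}$, so that (1.1) holds. Suppose that $b$ violates (3.1), and shift it so that its mean $\bar b$ lies in $[-\frac12,\frac12]$. Then $|b_i|\le2|b_i-\bar b|$, hence $\|b\|^2<1/\delta$. On the support of $b$, take independent Bernoulli variables $\xi_i$ of means $p_i$, and multiply their law by
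$$1+\sum_{i<j}\Sigma_{ij}(\xi_i-p_i)(\xi_j-p_j)/(v_iv_j).$$
For large $r$ this is a probability law with moments $p_i,y_{ij}$. So (3.1) holds after all. (A related observation, that inequalities of large support cut only shallowly into the semidefinite relaxation, is made in [7].)

*Construction.* We use a vector version of the greedy procedure of [1]. Sort the $v_i$, and split the nodes into 30 layers according to their rank modulo 30. Each layer carries a share $\frac1{30}+o(1)$ of $\sum v_i$ and of $\sum\sqrt{v_i}$. Write $i\prec j$ if $i$ is in an earlier layer than $j$. Give orthonormal vectors $u_i$ to the first layer, and then put
$$z_j=\sum_{i\prec j}w_{ij}\sqrt{v_i}\,u_i,\qquad u_j=-z_j/\|z_j\|.$$

Let $\tilde O$ hide powers of $\log r$. We claim that whp all products $\langle u_i,u_j\rangle$, $i\ne j$, are $\tilde O(r^{-1/2})$. Suppose that this holds for the earlier layers. The Hanson-Wright inequality gives $\|z_j\|^2=\sum_{i\prec j}v_i+\tilde O(\sqrt r)$. The bound on linear forms gives $\langle z_j,u_i\rangle=\tilde O(1)$, first for $i\prec j$, and then, conditionally on $u_i$, for $i\ne j$ in the layer of $j$. This proves the claim.

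The weights inside a layer are never used, so they contribute $\tilde O(\sqrt r)$ to the following sum. The other pairs contribute $-\sum\sqrt{v_j}\|z_j\|$. Hence
$$\sum_{i<j}w_{ij}\sqrt{v_iv_j}\langle u_i,u_j\rangle=-\Big(\frac1{30}\sum_{l=0}^{29}\sqrt{l/30}+o(1)\Big)G(p)\le-0.63\,G(p).$$

Let $\Sigma_0=0.99\,(\sqrt{v_iv_j}\langle u_i,u_j\rangle)$ and $\Sigma=\Pi(\Sigma_0+\mathrm{diag}(e))\Pi$, with $e$ chosen to make the diagonal equal to $v$. This linear system in $e$ differs from the identity by $O(1/r)$ in the maximum norm, and it gives $e_i=0.01v_i+o(1)\ge\delta$. Off the diagonal, $\Sigma-\Sigma_0$ has entries $a_i+a_j$ with $a_i=\tilde O(r^{-1/2})$. They change the objective by $a^tW\mathbf 1=\tilde O(r)$. So whp $\Sigma$ is admissible and $\sum_{i<j} w_{ij}\Sigma_{ij}\le-0.62\,G(p)$.

*Concentration.* The minimum of $\sum_{i<j} w_{ij}\Sigma_{ij}$ over the admissible matrices changes by $O(r^{-1/3})$ when one weight changes. Since $G(p)\ge cr^{3/2}$, it deviates from its mean by $0.01\,G(p)$ with probability at most $2\exp(-cr^{5/3})$. Its mean is therefore at most $-0.61\,G(p)$, and the result follows. $\square$

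**Remark.3.1.** Appending coordinates fixed at 0 or 1 preserves all the inequalities (1.3), since it only shifts $t$ by an integer.

## 4. Small cardinalities.

### 4.1. Exactness.

For $k=2$ the constraints $y\ge0$ and (1.1) already describe $QP_{n,2}$ [10]. Let $3\le k\le5$ and $p>0$. Let $\Gamma$ be the graph of the pairs with $c_{ij}\le p$. Write $\Gamma(v)$ for the neighbourhood of $v$, and $d_{ij}$ for the number of common neighbours of $i$ and $j$.

A pair is *heavy* if $c_{ij}>p\max(1,d_{ij}/10)$. A node $v$ is *ordinary* if $\Gamma(v)$ splits into $k-2$ classes inside which all pairs are heavy.

**Lemma.4.1.** *Suppose that $\Gamma$ has a family of disjoint $k$-cliques $Q$, no two of them joined by an edge, such that all the other nodes are ordinary. If $V\le p/54$, then $L_{n,k}$ is exact.*

**Proof.** Let $(x,y)\in L_{n,k}$. Let $O$ be the set of nodes outside the cliques, and put $\Lambda=p^{-1}\sum_{ij\notin\Gamma}c_{ij}y_{ij}$. For $v\in O$, apply (1.2) to the $k-2$ classes $T$ and compare with (1.1). This gives
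$$x_v\le\sum_{j\notin\Gamma(v)+v}y_{vj}+\sum_Ty(T).$$
When we sum over $v$, a heavy pair occurs in at most $d_{ij}$ of the terms $y(T)$. So $x(O)\le12\Lambda$.

Let $\mu_Q$ be the sum of $y$ over the pairs leaving $Q$. Then $\sum_Q\mu_Q\le2\Lambda+(k-1)x(O)\le50\Lambda$. By (1.1), $\mu_Q$ is also the sum of the non-negative numbers $x_v-y_{uv}$ over the ordered pairs of $Q$.

For distinct $i,u,v\in Q$ we have $x_i-y_{uv}\le(x_i-y_{iu})+(x_u-y_{uv})\le\mu_Q$, and the bound $x_i-y_{uv}\le\mu_Q$ is immediate for $i\in\{u,v\}$. So the least value $t_Q$ of $y$ inside $Q$ is at least $x(Q)/k-\mu_Q$. Hence $\sum t_Q\ge1-54\Lambda$, and
$$\sum c_{ij}y_{ij}\ge V\sum_Qt_Q+p\Lambda\ge V.\qquad\square$$

**Proposition.4.1.** *$L_{n,k}$ is exact whp for $k=3,4$, and with probability bounded away from 0 for $k=5$.*

**Proof: $k=3,4$.** Take $p=n^{-2/(k-1)}\log n$. Then $V\le p/54$ whp [13]. The expected number of each of the following configurations tends to 0.

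- Pairs with 11 common neighbours: at most $n^2(np^2)^{11}$.
- Two $k$-cliques sharing $j$ nodes, $1\le j<k$: at most $n^{-j+j(j-1)/(k-1)}(\log n)^C$.
- Two disjoint $k$-cliques joined by an edge: at most $p(\log n)^C$.
- Cycles of length at least 4 inside a neighbourhood: at most $\sum_{s\ge4}n(np^2)^s$.

In their absence, every non-edge is heavy. A node lying in no $k$-clique then has an independent neighbourhood if $k=3$, and an acyclic one if $k=4$. It is thus ordinary, and Lemma.4.1 applies.

**Proof: $k=5$.** Take $p=\varepsilon/\sqrt n$ with $\varepsilon$ small. For a 5-set $Q$, let $E_Q$ be the event that all weights in $Q$ are at most $p/540$ and all nodes outside $Q$ are ordinary. Each $E_Q$ implies exactness. These events are disjoint, because a node of a 5-clique of $\Gamma$ is not ordinary.

Condition on the weights in $Q$ being at most $p/540$. With probability at least $1-10\varepsilon^2$, no node outside $Q$ has two neighbours in $Q$. Suppose that this holds and that $v\notin Q$ is not ordinary. A graph that is not 3-colourable contains a subdivision of $K_4$ [8]. So $\Gamma(v)$ contains such a subdivision $F$, made of non-heavy pairs. It has $s\ge4$ nodes, $s+2$ edges, and at most one node in $Q$.

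There are at most $s^6n^{s+1}$ choices of $(v,F)$. Fix one. For an edge $ij$ of $F$, let $Z_{ij}$ count the paths of length two from $i$ to $j$ in $\Gamma$ that avoid $v$, the edges of $F$ and the pairs of $Q$. Then $d_{ij}\le9+Z_{ij}$, so we must have $c_{ij}\le p(1+Z_{ij})$.

The $Z_{ij}$ are independent of the weights on $F$ and at $v$. Each is dominated by a binomial variable of mean $\varepsilon^2$, and each weight enters at most six of them. By Finner's inequality, the expected number of pairs $(v,F)$ that occur is at most
$$\sum_{s\ge4}s^6n^{s+1}p^s(Cp)^{s+2}=\sum_{s\ge4}s^6C^{s+2}\varepsilon^{2s+2}.$$
This is small when $\varepsilon$ is small. Therefore $\sum_QP(E_Q)\ge\frac12\binom n5(p/540)^{10}\ge c$. $\square$

### 4.2. The gap.

**Proposition.4.2.** *If $6\le k=o(n)$, then whp $H_{n,k}$ is not exact. For $k=5$ it fails to be exact with probability bounded away from 0.*

**Proof.** Put $p=C_1k/\sqrt n$, with $C_1$ a large constant.

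*The case $p\le1/50$.* Let $A$ be the adjacency matrix of the pairs of weight at most $p$. We apply Proposition.3.1 with $\Omega=A/p$, $M=1/p$ and $\sigma=C_0\sqrt{n/p}$. Whp the row sums are at least $n/2$ and [C3.1] holds.

In [C3.2] the sizes $s=|S|$ and $t=|T|$ satisfy $t\ge C_1\sqrt n/16$ and $s\le C_2k^2t/(np)$, with $C_2$ independent of $C_1$. A violation means that $T$ spans fewer than $pt^2/8$ edges. For given $s,t$, the expected number of violations is at most
$$n^s\Big(\frac{ensp}t\Big)^te^{-pt^2/32}\le\exp\Big(t\Big[\frac{C_2k\log n}{C_1\sqrt n}+\log(eC_2k^2)-\frac{C_1^2k}{512}\Big]\Big)\le e^{-t}.$$
So [C3.2] holds whp, and then
$$V(H_{n,k})\le\tbinom k2p.\tag{4.1}$$

On the other side, a sum of $q$ weights is at most $qu$ with probability at most $(qu)^q/q!\le(eu)^q$. Hence
$$P\big(V\le\tbinom k2u\big)\le\big(eu\,n^{2/(k-1)}\big)^{\binom k2}.\tag{4.2}$$
Let $\beta=pn^{2/(k-1)}$. If $6\le k\le\log n$, then $\beta\to0$. If $k>\log n$, then $e\beta\le8ep<\frac12$. In both cases (4.2) tends to 0 at $u=p$, which proves the claim for $k\ge6$.

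For $k=5$, Harris's inequality gives $P(V>10p)\ge(1-(10p)^{10})^{\binom n5}\ge c$.

*The case $p>1/50$.* Take $\omega_{ij}=1-\theta w_{ij}$ with $\theta=c\sqrt n/k$. For small $c$ these entries lie in $[\frac12,\frac32]$, and [C3.1] holds whp with $\sigma=1+3\theta\sqrt n$ and $M=\frac32$. Condition [C3.2] holds because $D\to\infty$ forces $|T|\ge2$. Whp the point obtained has
$$\sum w_{ij}y_{ij}=-(1+o(1))\,\theta\tbinom k2,$$
which is of order $-k\sqrt n$. By a union bound, whp every $k$-set has $w(K)\ge-k^{3/2}\sqrt{2\log(en/k)}$. This last quantity is $o(k\sqrt n)$ in absolute value. $\square$

**Proof of Theorem.1.2.** If $6\le k=o(\sqrt n)$, then $\beta\to0$, and we compare (4.1) with (4.2) at $u=p/\sqrt\beta$. For the second statement, taking large multiples of $b$ in (1.3) shows that $Y\succeq0$ on $H_{n,k}$. Since $Y$ has trace $k$, we get $|\sum w_{ij}y_{ij}|\le k\|W\|/2$. So whp both values are $\frac12\binom k2+O(k\sqrt n)$. $\square$

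## 5. Cardinalities proportional to $n$.

Here we do not compute either optimal value. We show that exactness would force on the fields of the optimal set a distribution that no $k$-set has. Counting configurations by their fields goes back to work on spin glasses such as that of A.Bray and M.Moore [5].

**Proposition.5.1.** *If $k/n\to\alpha\in(0,1)$, then whp $H_{n,k}$ is not exact.*

**Proof.** The *profile* of $K$ is the pair of measures
$$\Big(\frac1n\sum_{i\notin K}\delta_{\phi_i/\sqrt n},\ \frac1n\sum_{i\in K}\delta_{\phi_i/\sqrt n}\Big).$$
When $\|W\|\le3\sqrt n$, its second moments are bounded, so it lies in a weakly compact set. Suppose that the proposition fails. Along a subsequence there is then a pair $\nu=(\nu_0,\nu_1)$ with this property:

(∗) For each neighbourhood of $\nu$, with probability bounded away from 0, $H_{n,k}$ is exact, $\|W\|\le3\sqrt n$, and the optimal set has its profile in that neighbourhood.

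*Step 1: counting.* Let $\gamma=\mathcal N(0,\alpha)$. We claim that, for some real $Z$, the measure $\nu_0$ and the translate of $\nu_1$ by $Z$ have densities $f_0,f_1$ with respect to $\gamma$, and
$$\frac{Z^2}2+\int(f_0\log f_0+f_1\log f_1)\,d\gamma\le0.\tag{5.1}$$

Fix $K$, and suppose first that the $w_{ij}$ are standard normal. The fields have the law of $\sqrt k\,g_i$ outside $K$ and of $\sqrt{k-2}\,g_i-g_0$ in $K$, where $g_0,\dots,g_n$ are independent standard normal variables. By Sanov's theorem and contraction, the profile obeys a large deviation principle of speed $n$. Its rate at $\nu$ is $h(\alpha)$ plus the minimum over $Z$ of the left side of (5.1). If the claim fails, some neighbourhood of $\nu$ thus has probability at most $e^{-n(h(\alpha)+2\varepsilon)}$, with $0<\varepsilon<0.1$.

Choose a function $\Psi\le0$ of the profile that vanishes at $\nu$ and is at most $-1$ outside this neighbourhood. We can take for $\Psi$ a quadratic polynomial in the integrals of finitely many smooth functions of compact support. Then $Ee^{n\Psi}\le2e^{-n(h(\alpha)+2\varepsilon)}$.

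Now replace the normal weights by uniform ones, one at a time, as in Lindeberg's method. For $l\le3$, the $l$-th derivative of $n\Psi$ in one weight is $O(n^{-l/2})$. The first two moments of the two laws agree, so by Taylor's formula each replacement multiplies $Ee^{n\Psi}$ by $1+O(n^{-3/2})$. For uniform weights we obtain
$$P(\Psi>-\varepsilon)\le e^{-n(h(\alpha)+\varepsilon)+O(\sqrt n)}.$$
A union bound over $K$ contradicts (∗).

*Step 2: stability.* Let $a_0,a_1\ge0$ be bounded functions with $\int a_0\,d\nu_0=\int a_1\,d\nu_1=\mu$. We claim that
$$\int ta_0(t)\,d\nu_0-\int ta_1(t)\,d\nu_1\ \ge\ 0.6\sqrt{2\mu}\,\Big(\int\sqrt{a_0}\,d\nu_0+\int\sqrt{a_1}\,d\nu_1\Big).\tag{5.2}$$
By approximation, it suffices to treat positive step functions with finitely many steps. All the integrals are then continuous at $\nu$ on our compact set.

Suppose that (5.2) fails. For a set $K$ with profile near $\nu$, put $p_i=1-\varepsilon a_1(\phi_i/\sqrt n)$ in $K$ and $p_i=\varepsilon\theta a_0(\phi_i/\sqrt n)$ outside $K$. Here $\varepsilon$ is a small constant, and $\theta$, close to 1, makes $\sum p_i=k$.

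At most $C^n$ vectors $p$ can arise in this way. So whp the conclusion of Proposition.3.2 holds for all of them. The point that it gives has objective at most
$$w(K)+\sum_i(p_i-1_K(i))\phi_i+O(\varepsilon^2n^{3/2})-0.6\,G(p)\ \le\ w(K)-(c\varepsilon-C\varepsilon^2)n^{3/2}.$$
This contradicts (∗).

*Step 3: the two conditions are incompatible.* Let $\Theta=\int\sqrt{f_0f_1}\,d\gamma$ and $f=f_0+f_1$. By (5.1) and the bound on $h$,
$$\frac{Z^2}2+\int f\log f\,d\gamma\le\int f\,h(f_1/f)\,d\gamma\le(2\log2)\,\Theta.\tag{5.3}$$
The integral on the left is non-negative, since $\int f\,d\gamma=1$.

Let $g=\sqrt{f_0f_1}$ where both densities lie in $[1/M,M]$, and $g=0$ elsewhere. In (5.2) take $a_0(t)=g(t)/f_0(t)$ and $a_1(t-Z)=g(t)/f_1(t)$, both being zero where $g(t)=0$. Then $\mu=\int g\,d\gamma$, and the left side equals $Z\mu$. Since $\sqrt{f_0}+\sqrt{f_1}\ge2\sqrt g$, the right side is at least $1.2\,\mu\sqrt{2\mu}$. Letting $M\to\infty$ gives $Z^2/2\ge1.44\,\Theta$.

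As $1.44>2\log2$, (5.3) forces $\Theta=0$, $Z=0$ and $f=1$. Thus $f_0,f_1$ are the indicators of two complementary sets of positive measure. Slide an interval of small length $\varepsilon$ from a density point of one set to a density point of the other. At some position, $\nu_0$ and $\nu_1$ give it the same mass $\mu\ge c\varepsilon$. With $a_0=a_1$ the indicator of this interval, (5.2) gives $\varepsilon\mu\ge0.6(2\mu)^{3/2}$. This is false for small $\varepsilon$. $\square$

## 6. Cardinalities close to $n$.

In this section $m=n-k=o(n)$. Define $z$, $\lambda$ and $\rho$ by
$$P(\mathcal N(0,n)>z)=m/n,\qquad\lambda=z/n,\qquad\rho=m\lambda.$$
We shall see that, near the boundary between chosen and rejected nodes, the fields have density of order $\rho$. Since $z^2\sim2n\log(n/m)$, we have $\rho\lambda\to0$. Moreover $\rho$ tends to 0, or to $\infty$, exactly when $m/\sqrt{n/\log n}$ does.

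Let $f_r$ be the density of $S_r$, where $n-4m\le r\le n$. For $u=z+O(1/\lambda)$, section 2.c gives
$$f_r(u)\sim\frac\rho ne^{-\lambda(u-z)},\qquad P(S_r>u)\sim\frac mne^{-\lambda(u-z)}.\tag{6.1}$$
We also have
$$e^{\lambda z}\sim\frac n{2\pi\rho^2},\qquad f_r(u)\le C\frac\rho ne^{-\lambda(u-z)}\quad\text{for all real }u.\tag{6.2}$$
The first relation is the usual estimate of the normal tail. For the second, the tilted density $e^{\lambda u}f_r(u)/Ee^{\lambda S_r}$ is log-concave with variance $\sim n$, so it is at most $C/\sqrt n$. It remains to use $Ee^{\lambda S_r}\le e^{\lambda z/2}$.

### 6.1. The fields of an optimal set.

For a $k$-set $K$ put $U=N-K$. For an integer $\tau$, let $\mathcal D$ be the event that $\phi_i\le\tau$ on $K$. Let $\mathcal E_{K,\tau}$ be the event that $\mathcal D$ holds and $\phi_j\ge\tau-3$ on $U$. Fix a constant $B\ge3$.

**Lemma.6.1.** *Let $K$ be optimal and $\tau=\lceil\max_K\phi_i\rceil$. Then $\mathcal E_{K,\tau}$ holds. Moreover $|\tau-z|\le B/\lambda$ with probability $1-O(e^{-B})-o(1)$.*

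**Proof.** Exchanging $i\in K$ with $j\in U$ shows that $\phi_j\ge\phi_i+w_{ij}$. This gives the first statement.

Let $d_i$ be the row sums of $W$, so that $\phi_i=d_i-(W1_U)_i$. By a union bound, whp $|1_S^tW1_T|\le Cm^{3/2}\sqrt{\log(n/m)}$ for all sets $S,T$ of at most $m$ nodes. So on any set of between $m/2$ and $m$ nodes, the averages of $\phi_i$ and $d_i$ differ by $o(1/\lambda)$.

Put $z_\pm=z\pm(B-1)/\lambda$. By (6.1) and Markov's inequality, at most $m/2$ nodes have $d_i>z_+$, except with probability $O(e^{-B})$. Conditioning on $w_{ij}$ shows that the events $d_i>z_-$ and $d_j>z_-$ have covariance $O(\rho^2/n^2)$. By Chebyshev's inequality, at least $2m$ nodes have $d_i>z_-$, except with probability $O(e^{-B})+o(1)$.

Then $K$ contains $m$ nodes with $d_i>z_-$, and $U$ contains at least $m/2$ nodes with $d_i\le z_+$. Averaging over these two sets gives the result. $\square$

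From now on $K$ and $\tau$ are fixed, with $|\tau-z|\le B/\lambda$, and constants may depend on $B$. Put $q_\tau=P(S_{k-1}>\tau)$. By Harris's inequality, $P(\mathcal D)\ge(1-q_\tau)^k$. The next lemma gives an inequality in the other direction.

**Lemma.6.2.** *Let $0\le t\le1/\lambda$ and $g=\frac12(1_{(-\infty,\tau]}+1_{(-\infty,\tau-t]})$. Then*
$$E\prod_{i\in K}g(\phi_i)\le e^{C\rho^2}\big(Eg(S_{k-1})\big)^k.$$

**Proof.** Take the pairs $ij$ of $K$ in turn, and replace $w_{ij}$ in $\phi_j$ by an independent copy. At the end the fields are independent.

At one step, let $F$ be the product of the factors other than those of $i$ and $j$. Let $\psi_i,\psi_j$ be the two fields without the term $w_{ij}$. The expectation decreases by the mean of $F$ times the conditional covariance of the two factors. This covariance is at most 1, and it vanishes unless both $\psi_i$ and $\psi_j$ are within 2 of a jump of $g$. By Consequence.2.1 and (6.1), the decrease is at most $C(\rho/n)^2EF$.

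By Harris's inequality, the expectation after the step is at least $EF/4$. So each step changes it by a factor $1+O(\rho^2/n^2)$. $\square$

**Consequence.6.1.** *The sum of $P(\mathcal E_{K,\tau})$ over all $K$ and all $\tau$ with $|\tau-z|\le B/\lambda$ is at most $C(1+1/\rho)e^{C\rho^2}$.*

**Proof.** The fields on $U$ are independent of each other and of those on $K$. Also $P(S_k\ge\tau-3)\le(1+C\lambda)q_\tau$. By Lemma.6.2 with $t=0$, the sum is at most
$$e^{C(\rho+\rho^2)}\sum_\tau\binom nmq_\tau^m(1-q_\tau)^k.$$
As a function of $q_\tau$, the summand is unimodal, at most 1, and of integral $1/(n+1)$. The points $q_\tau$ are at least $c\rho/n$ apart. So the last sum is at most $2+C/\rho$. $\square$

**Lemma.6.3.** *Let $I\subset K$ with $|I|\le3m$, and let $0<t\le1/\lambda$. Suppose that $|I|\le\sqrt n$ or $t\ge\rho$. Conditionally on the weights inside $I$, the probability that $\mathcal D$ holds and $\phi_i\ge\tau-t$ on $I$ is at most*
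$$(Ct\rho/n)^{|I|}\,e^{2\lambda w(I)}\,P(\mathcal D).$$

**Proof.** For $i\in I$ write $\phi_i=\xi_i+\psi_i$, where $\xi_i$ is the part of the sum inside $I$. Then $\psi_i$ must lie in $X_i=[\tau-t-\xi_i,\tau-\xi_i]$. Let $F$ be the indicator that $\phi_j\le\tau$ on $K-I$.

Apply Consequence.2.1 to the nodes with $X_i\subset[0,\infty)$. By (6.2), each gives a factor at most $C(t\rho/n)e^{\lambda\xi_i}$. Any other node has $\xi_i>\tau-t\gg\sqrt n$, which forces $|I|>\sqrt n$ and so $t\ge\rho$. For such a node $C(t\rho/n)e^{\lambda\xi_i}\ge1$ by (6.2), and we simply drop its condition.

Finally $\sum\xi_i=2w(I)$, and $EF\le2^{|I|}P(\mathcal D)$ by Harris's inequality. $\square$

Conditionally on $\mathcal E_{K,\tau}$, the weights inside $K$, those between $K$ and $U$, and those inside $U$ form three independent blocks. The last block keeps its original law. By (6.1), the fields on $U$ are independent, with density $\sim\lambda$ on $[\tau-3,\tau+o(1/\lambda)]$.

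### 6.2. Exactness.

**Proposition.6.1.** *If $\rho\to0$, then whp the relaxation by (1.1) and the trivial inequalities is exact.*

**Proof.** Call $(K,\tau)$ *crowded* if, for some $1\le j\le2m$, at least $j+1$ nodes have $|\phi_i-\tau|\le3j$. Here $m=o(1/\lambda)$, so $Ee^{2\lambda w(I)}\le2$ when $|I|\le2m+1$. By Lemma.6.3 and a union bound over the sets of $j+1$ nodes,
$$P(\text{crowded}\mid\mathcal E_{K,\tau})\le\sum_{j\ge1}\frac{(Cj\rho)^{j+1}}{(j+1)!}=O(\rho^2).$$
By Consequence.6.1, some crowded pair satisfies $\mathcal E_{K,\tau}$ with probability $O(\rho)$. As $B$ is arbitrary, whp the pair of Lemma.6.1 is not crowded.

The node of largest field in $K$ is then the only node within 3 of $\tau$. Hence $\phi_j>\tau$ on $U$.

Take a point of the relaxation. Put $\epsilon_i=-1$ and $a_i=1-x_i$ on $K$, and put $\epsilon_i=1$ and $a_i=x_i$ on $U$. Let $a_{ij}$ be the linearization of $a_ia_j$, with $a_{ii}=a_i$. The trivial inequalities give $0\le a_{ij}\le a_i$. The equations (1.1) give $\sum\epsilon_ia_i=0$ and $\sum_{j\in K}a_{ij}=\sum_{j\in U}a_{ij}\le ma_i$. Therefore
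$$\sum w_{ij}y_{ij}-w(K)=\sum_i|\phi_i-\tau|\,a_i+\sum_{i<j}\epsilon_i\epsilon_jw_{ij}a_{ij}.$$

Order the nodes by increasing $|\phi_i-\tau|$, and charge each pair to its later node. The node $i$ of rank $j+1$ is charged at most $\sqrt3\min(j,2m)\,a_i$, while $|\phi_i-\tau|\ge3\min(j,2m)$. So the difference is non-negative. $\square$

### 6.3. The gap.

**Proposition.6.2.** *If $m=o(n)$ and $\rho\to\infty$, then whp $H_{n,k}$ is not exact.*

**Proof.** Condition on $\mathcal E_{K,\tau}$. By Lemma.6.1 and Consequence.6.1, it suffices to find a point of $H_{n,k}$ better than $K$, except with probability $O(e^{-C_*\rho^2})$ for a given large constant $C_*$. We call events of that probability *negligible*.

Let $s=\lceil\rho^2\rceil$, so that $s=o(m)$. Let $\beta\in(0,1]$ and an integer $\kappa\ge2$ be constants, to be chosen last. Let $I$ consist of the $s$ nodes of $K$ of largest field. Number the nodes of $U$ by increasing field. Put
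$$p_j=\beta s^2/j^2\qquad(2s<j\le2\kappa s).$$
Give $p_1,\dots,p_{2s}$ the common value in $[\frac14,\frac12]$ that makes $\sum p_j=s$.

We claim that there are constants $C_1,C_2$, independent of $\beta$ and $\kappa$, such that the following hold outside a negligible event.

*(i) $\phi_j\le\tau+C_1j/\rho$ for $2s\le j\le2\kappa s$.* The number of nodes of $U$ below this level is binomial, with mean at least $C_1j/2$. For $C_1\ge4$ it is less than $j$ with probability at most $e^{-C_1j/16}$.

*(ii) $\phi_i\ge\tau-C_1\rho$ on $I$.* Use Lemma.6.2 with $t=C_1\rho$. If $\mathcal D$ holds and (ii) fails, then $\prod g(\phi_i)\ge2^{-s}$. Also $Eg(S_{k-1})\le(1-q_\tau)(1-ct\rho/n)$. So the conditional probability of failure is at most $2^se^{(C-cC_1)\rho^2}$.

*(iii) $w(I)\le C_2\rho^3$.* Put $u=C_2\rho^3$. Sum the bound of Lemma.6.3 over all $s$-subsets of $K$, and use the Cauchy-Schwarz inequality. Then (ii) holds and (iii) fails with probability at most
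$$(CC_1)^s\exp\big(2\lambda^2s^2-u^2/(2s^2)\big).$$
Since $\lambda^2s\to0$, this is negligible for large $C_2$.

*(iv) $\sum_jp_j\sum_{i\in I}w_{ij}\ge-C_2\rho^3$.* Condition also on the weights inside $K$ and, for each $j\in U$, on the multiset of its weights to $K$. This fixes $I$ and the numbering of $U$. The inner sums are then independent sums of samples without replacement, with means $s\phi_j/k\ge0$. Their exponential moments are at most those of samples with replacement [16]. As $s\sum p_j^2\le s^2$, the probability of failure is at most $\exp(-u^2/(6s^2))$.

*(v) $\sum_{j<j'}w_{jj'}p_jp_{j'}\le C_2\rho^3$.* This is a linear form in unconditioned weights, and its coefficient vector has norm at most $s$.

Now apply Proposition.3.2 to $p$, on the first $2\kappa s$ nodes of $U$. Its failure is also negligible. By Remark.3.1, we obtain a point of $H_{n,k}$ by setting $x_i=1$ on $K-I$ and $x_i=0$ on the remaining nodes. Its objective exceeds $w(K)$ by at most
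$$\sum_jp_j(\phi_j-\tau)+\sum_{i\in I}(\tau-\phi_i)+w(I)-\sum_jp_j\sum_{i\in I}w_{ij}+\sum_{j<j'}w_{jj'}p_jp_{j'}-0.6\,G(p).$$

Since $v_j\ge p_j/2$, we have $G(p)\ge(\frac12-o(1))\sqrt\beta\,s^{3/2}\log\kappa$. By (i)-(v), the excess is at most
$$\rho^3\big[3C_1+3C_2+(C_1\beta-0.3\sqrt\beta)\log\kappa+o(1)\big].$$
Choose $\beta$ so small that $C_1\beta<0.3\sqrt\beta$, and then choose $\kappa$ large. The excess is negative. $\square$

Propositions 4.1, 4.2, 5.1, 6.1 and 6.2 together prove Theorem.1.1.

## 7. Conclusion.

For uniform random weights, the clique, cut and hypermetric inequalities solve the edge-weighted clique problem whp at the two ends of the range of $k$. For $k\le4$ it is enough to add the cuts (1.2) to the trivial inequalities, and $k=5$ is critical. For $n-k\ll\sqrt{n/\log n}$ the trivial inequalities alone are enough. The other Boros-Hammer inequalities move neither threshold.

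These results are asymptotic and concern continuous weights, so they are not numerical predictions for the instances of [10], which have integer weights and at most 80 nodes. We have not determined the probability of exactness when $n-k$ is of the exact order $\sqrt{n/\log n}$, nor whether it converges for $k=5$. The same question can be asked for the bi-partition instances of [10].
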